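# Strategic Experimentation with Private Information: Asymptotically Efficient Separating Equilibria in the Undiscounted Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an undiscounted two-state bandit game with a background signal. The $N$ players move in rotation, returns to experimentation are smooth and strictly diminishing, and evidence consists of normal draws arriving at Poisson times. We let the period length $\Delta$ tend to zero. If all information is public, Markov equilibria stay bounded away from efficiency. If any positive share of the background signal is private, separating Markov equilibria exist, and all of them, symmetric or not, converge to the team solution. If pay-offs are hidden and an explicit parameter condition holds, there is an exact separating equilibrium whose loss is within a factor $1+O(\Delta)$ of the first best. The equilibria constructed use neither messages nor off-path threats.

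## 1. Introduction

Bolton and Harris (2000) study players who do not discount, and who learn about a common risky action from one another's trials and from a free background signal. Whatever one player sees, all see. They find that the game can be solved one belief at a time, and they list all of its Markov equilibria. Each of these displays the free riding identified in Bolton and Harris (1999). Keller and Rady (2020) show that the symmetric equilibrium keeps its form for a wide class of priors and signals.

This work leaves two questions. Does free riding depend on information being exactly public? And what happens when players see one another's actions but not their pay-offs? Hörner and Skrzypacz (2017) describe the second problem as largely unsolved.

We address both questions in a variant of the undiscounted game with three modifications. Players move in rotation, at short intervals of length $\Delta$. Evidence arrives in normally distributed lumps. Finally, a player divides her tasks between the two actions, with strictly diminishing returns. The pay-off function may be arbitrarily close to the linear one.

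We obtain three results as $\Delta\to0$.

* With public information, every Markov equilibrium remains inefficient (Proposition 8).
* If any share $\varepsilon>0$ of the background signal is private, then *every* separating Markov equilibrium converges to the team solution (Theorem 9), and such equilibria exist (Theorem 10). Here separating means that a player's action is strictly increasing in her belief. The estimates do not depend on $\varepsilon$.
* If pay-offs are hidden, there is a separating equilibrium whose loss is within a factor $1+O(\Delta)$ of that of a planner who sees everything (Theorem 10). This requires a parameter condition, which holds for example whenever the break-even probability is at most one half.

The mechanism is as follows. If a player may have private news, then her action is read as a statement of her belief. Her successors, who have probably learnt nothing new, adopt that belief. A player who experiments less therefore causes the others to experiment less. In effect she chooses for the whole group, and her incentives become those of the team. The main difficulty is to turn this approximation into an exact equilibrium. A player who misleads the others comes to hold different beliefs from them, and with hidden pay-offs there is always evidence that has not yet been disclosed.

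Hörner, Klein and Rady (2022) obtain efficiency with public information by means of history-dependent punishments. Their efficient equilibria coexist with others that are no better than autarky. With hidden pay-offs, Rosenberg, Solan and Vieille (2007) and Murto and Välimäki (2011) assume that stopping is irreversible. Heidhues, Rady and Strack (2015) obtain efficiency for optimistic priors, using cheap talk and conclusive news. Closest to us are Renault, Solan and Vieille (2025), who study two alternating players with conclusive news and no communication. They identify the incentive to feign good news in order to make the other player experiment, and they bound the amount of experimentation in pure equilibria. We allow any number of players and inconclusive news, and we obtain asymptotically efficient pay-offs.

Several ideas come from elsewhere. That signalling can mitigate free riding is due to Hermalin (1998), and appears in a bandit game in Dong (2018). Roddie (2012) shows that repeated signalling can substitute for commitment, and Guttman (1978) that matching can deliver efficient public-good provision. Separating strategies are described by differential equations, as in Mailath (1987). We eliminate continuation values by dividing by the rate of information, as in Lemma 10 of Bolton and Harris (2000).

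## 2. The Model

The unknown parameter $\mu$ is $l$ or $h$, where $l<h$. The $N\ge2$ players share an interior prior. They move in rotation in periods $n=0,1,\dots$ of length $\Delta$, and only the mover earns a pay-off.

The mover has a unit interval of tasks. Task $t$ yields $s(t)$ under the safe action, where $s$ is real-analytic on $[0,1]$, $s'>0$, $s(0)=l$ and $s(1)=h$. She chooses $a\in(0,1)$ and applies the risky action to the tasks in $[0,a]$. She receives $\Delta\int_a^1s$, together with a Poisson number of lump sums with mean $\Delta a$. Each lump sum is a draw from $\mathcal N(\mu,\sigma^2)$.

Just before each period, a background signal supplies a Poisson number of further draws with mean $\Delta x$, where $x>0$. All counts and draws are independent given $\mu$ and the actions. Actions are public. We consider three regimes.

* **Regime P.** All draws are public.
* **Regime B.** Lump sums are public. Each background draw is seen only by the player about to move with probability $\varepsilon\in(0,1]$, and is otherwise public.
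* **Regime H.** Lump sums are seen only by their recipient. Background draws are as in regime B, with $\varepsilon\in[0,1]$. So that first moves resemble later ones, play is preceded by one round in which everyone takes the action $\frac12$.

The break-even probability is $b=(\int_0^1s-l)/(h-l)$. Linear pay-offs are approached by making $s$ nearly constant away from the endpoints.

Throughout, $c$ and $C$ denote positive constants depending only on $N$, $x$, $s$ and $\sigma$. We write $f\asymp g$ if $cg\le f\le Cg$.

## 3. The Objective

Relative to full information, the action $a$ loses $\Delta L_\mu(a)$, where
$$L_l(a)=\int_0^a(s(t)-l)\,dt,\qquad L_h(a)=\int_a^1(h-s(t))\,dt.$$
We use the criterion of Bolton and Harris (2000).

**Definition 1.** *Each player minimizes the expected sum of $\Delta L_\mu(a_n)$ over her own turns $n\ge0$.*

We record a belief as the log-odds $y$ of $h$, and multiply expected losses at that belief by $1+e^y$. By a change of measure, a player's loss is then $E\sum\Delta F(a_n,y_n)$. Here $y_n$ is her posterior, $E$ denotes expectation given $\mu=l$, and
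$$F(a,y)=L_l(a)+e^yL_h(a).$$
Note that $F_{aa}=(1+e^y)s'(a)>0$.

## 4. The Dynamics of Beliefs

Given $\mu=l$, the log-likelihood ratio of a draw has the density $\varphi$ of $\mathcal N(-\nu/2,\nu)$, where $\nu=(h-l)^2/\sigma^2$. Put
$$Pf(y)=\int f(y+u)\varphi(u)\,du,\qquad Q_t=e^{-t}e^{tP},\qquad \Gamma=\sum_{j\ge0}P^j.$$
Thus $Q_t$ describes a Poisson number of draws with mean $t$. Put also $p(y)=e^y/(1+e^y)$ and $\pi=p(1-p)$. A shift of $y$ by $u$ changes $p$ and $\pi$ by a factor of at most $e^{|u|}$.

Let $d=0$ in regimes P and B, and let $d=N-1$ in regime H. Let $y_n$ be the belief based on all background draws so far and on the lump sums of periods up to $n-d-1$. The lump sums from the actions
$$z=(z_1,\dots,z_d)=(a_{n-d},\dots,a_{n-1})$$
are still undisclosed. The transition from $y_n$ to $y_{n+1}$ is $Q_{\Delta(x+a_{n-d})}$. Then:

**Lemma 2.** *We have $Pp\le p$ and $Pe^{y/2}=e^{-\nu/8}e^{y/2}$. Under any strategies, $Ee^{y_n/2}\le e^{y_0/2-cn\Delta}$. On functions that are $O(e^{y/2})$, the operator $\Gamma$ is the inverse of $1-P$, and*
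$$Q_t\Gamma B-\Gamma B=-\int_0^tQ_uB\,du.\tag{1}$$

*Proof.* The first claim is Jensen's inequality, since $p$ is concave in $e^y$ and $Pe^y=e^y$. The second is a Gaussian integral. It implies the third because $x>0$, and it shows that the series $\Gamma$ converges. Differentiating $Q_t\Gamma B$ in $t$ gives (1). ∎

If $|B|\le Cp$, then (1) shows that one period changes the expectation of $\Gamma B$ by at most $C\Delta p$. It will therefore suffice to evaluate a player's loss at her own turn.

## 5. Definition of Equilibrium

**Definition 3.** *A Markov strategy is a Borel function $\xi_i(y;z)\in(0,1)$ of the mover's posterior $y$ and of $z$. It is separating if it is strictly increasing in $y$. It has full range if $\xi_i(\cdot\,;z)$ maps onto $(0,1)$ for every $z$.*

In regime P, a Markov equilibrium is a profile of Markov strategies that are mutual best responses from every belief.

In regimes B and H, suppose that the strategies are separating. The action $\xi_i(r;z)$ is then a *report* that the mover's posterior is $r$. The difference between two successive reports, net of public draws, reveals the log-likelihood ratio of the mover's private draws. This ratio can take any real value. Bayes' rule therefore prescribes adding it to one's own belief, and the posterior of the mover in period $n$ is $y_n$.

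Suppose that the mover has belief $y$ and reports $r$. Let $U_k$ be the change in $y_n$ over the next $k$ periods. Her $k$th successor, for $k<N$, acts on the belief $r+U_k$. The mover can decode all these actions, so that at her next turn she holds the correct belief $y+U_N$. Her next report then replaces the previous one. She thus faces a stationary decision problem with state $(y,z)$ and control $r$.

**Definition 4.** *A profile of separating strategies is a separating equilibrium if, for every player and from every state, truthful reporting yields a finite loss and is optimal among all reporting strategies.*

Any perfect Bayesian equilibrium in separating Markov strategies must satisfy this definition, however it treats actions outside the range of $\xi_i$. Conversely, in a separating equilibrium with full range every action is a report. Such an equilibrium is therefore a perfect Bayesian equilibrium in which no deviation can be detected.

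## 6. The Team Solution

Put $A=\int_0^1(x+t)s'(t)\,dt$ and $T(a)=A^{-1}\int_0^a(x+t)s'(t)\,dt$. Integration by parts gives $A=(1+x-b)(h-l)$ and
$$(x+a)F_a-F=A(1+e^y)\,(T(a)-p(y)).\tag{2}$$
Hence the minimum
$$\lambda(y)=\min_{a\in[0,1]}\frac{F(a,y)}{N(x+a)}$$
is attained only at $a^*(y)=T^{-1}(p(y))$. Since $T$ is a diffeomorphism of $[0,1]$, we have $a^*\asymp p$, $1-a^*\asymp1-p$ and $a^{*\prime}\asymp\pi$. Since $\min_aF\asymp p$, we have $\lambda\asymp p$. Moreover
$$F_a(a^*,y)=N\lambda,\qquad \lambda'=\frac{e^yL_h(a^*)}{N(x+a^*)}\in[0,\lambda].\tag{3}$$
We call $a^*$ the team solution, and put $V^*=\Gamma\lambda$. Then:

**Proposition 5.** *For a planner who sees every draw and chooses every action, the average loss of the players at the prior $y$ is at least $(1-C\Delta)V^*(y)$.*

*Proof.* Since $\lambda$ is concave in $e^y$, we have $Q_t\lambda\le\lambda$. By (1),
$$NV^*-Q_{\Delta(x+a)}NV^*\le\Delta N(x+a)\lambda\le\Delta F(a,\cdot)$$
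for every $a$. Sum this along the planner's beliefs. The terminal term vanishes as in Lemma 2. The draws preceding period 0 reduce the expectation of $V^*$ by at most $C\Delta p\le C\Delta V^*$. ∎

## 7. Characterization of Best Responses

Consider a round that starts with player $i$ in state $(y,z)$, and in which she plays $a_0=a$. Let $z^k$ be the vector of undisclosed actions after $k$ periods. For $1\le k<N$, let her $k$th successor play $a_k=\xi_{i+k}(r+U_k;z^k)$. Write $\Sigma z$ for the sum of the entries of $z$. Given functions $B(y)$ and $w(y;z)$ that are $O(e^{y/2})$, put
$$G(y,z,a)=\int_{\Sigma z}^{\Sigma z+x+a}Q_{\Delta t}B(y)\,dt,$$
$$I_i(y,r,a;z)=E\Big[\sum_{k=0}^{N-1}G(y+U_k,z^k,a_k)-\Delta w(y+U_N;z^N)\Big].\tag{4}$$
Then:

**Proposition 6.** *A profile of separating strategies is an equilibrium if, for each $i$, there are such functions $B=B_i$ and $w=w_i$ with*
$$F(\xi_i(r;z),y)-I_i(y,r,\xi_i(r;z);z)\ge\Delta w(y;z),\quad\text{with equality at }r=y.\tag{5}$$
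*Player $i$'s loss is then $V_i=Q_{\Delta\Sigma z}\Gamma B+\Delta^2w$. In regime B the condition is also necessary, with $w=0$. In a Markov equilibrium of regime P, likewise, $V_i=\Gamma B_i$ and $F(a,y)\ge I_i(y,y,a)$ for all $a$, with equality at $a=\xi_i(y)$.*

In other words, $B$ is the price that a player attaches to a draw, and $I_i$ is the value to her of the information commissioned during a round.

*Proof.* By (1), the expected change in $Q_{\Delta\Sigma z^k}\Gamma B(y+U_k)$ at step $k$ is $-\Delta G(y+U_k,z^k,a_k)$. Hence
$$\Delta F+EV_i(y+U_N;z^N)-V_i(y;z)=\Delta(F-I_i-\Delta w),$$
and (5) is the Bellman equation for $V_i$. Since $V_i=O(e^{y/2})$, Lemma 2 gives $EV_i(y_n;\cdot)\to0$ under every reporting strategy. Summing over rounds proves sufficiency.

Conversely, let $d=0$ and let $V_i$ be the equilibrium loss. In regime B, finiteness of $V_i$ forces $\inf\xi_i=0$ and $\sup\xi_i=1$. In either regime, therefore, the player can at each $y$ choose an action near $0$ or $1$ with $F\le Cp(y)\le Ce^{y/2}$. By Lemma 2, $V_i=O(e^{y/2})$. Put $B_i=(1-P)V_i$. The stated conditions now say that one-shot deviations are unprofitable. ∎

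**Lemma 7.** *Let $\Delta$ be small. In any Markov equilibrium of regime P or separating equilibrium of regime B, we have $B_i\asymp p$ and*
$$\Big|I_i(y,r,a)-\Big(Nx+a+\sum_{j\ne i}\xi_j(r)\Big)B_i(y)\Big|\le C\Delta p(y).\tag{6}$$

*Proof.* Expand (4) according to the total number $j$ of draws, including those in $Q_{\Delta t}$. The term with $j=0$ is $(Nx+a+\sum_{j\neq i}\xi_j(r)+O(\Delta))B_i$. The term with $j\ge1$ draws is at most $C(C\Delta)^jP^j|B_i|/j!$ in absolute value. So the left side of (6) is at most $C\Delta e^P|B_i|$.

Apply Proposition 6 first to an action with $F\le Cp$, and then to the equilibrium action, at which $F\ge0$. This gives
$$|B_i|\le Cp+C\Delta e^P|B_i|.$$
Iterating, and using $B_i=O(e^{y/2})$ and Lemma 2, we obtain $|B_i|\le Cp$. This proves (6). The equality in Proposition 6 and the bound $F\ge cp$ now give $B_i\ge cp$. ∎

## 8. Characterization of Equilibrium

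We first confirm that our modifications of the model do not by themselves remove free riding.

**Proposition 8.** *In regime P, for each prior $y$, the average loss in Markov equilibrium exceeds $V^*(y)$ by an amount that is bounded away from zero as $\Delta\to0$.*

*Proof.* Put $X=Nx+\sum_j\xi_j$. By Lemma 7, $B_i=F(\xi_i,y)/X+O(\Delta p)$. Since $F(a,y)\ge N\lambda(x+a)$, with equality only at $a^*$, we have $\sum_iB_i\ge N\lambda-C\Delta p$.

We claim that $\sum_iB_i\ge N\lambda+c$ on $[-1,1]$ for small $\Delta$. If not, there is a sequence of equilibria and beliefs along which $\Delta\to0$, the beliefs converge to some $y$, all actions converge to $a^*(y)$, and $B_i\to\lambda(y)$. In the limit,
$$F(a,y)\ge(Nx+a+(N-1)a^*)\lambda$$
for all $a$, with equality at $a^*$. Hence $F_a(a^*,y)=\lambda$, contradicting (3). Applying $\Gamma$, which gives positive weight to $[-1,1]$ from every prior, completes the proof. ∎

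**Theorem 9.** *In regime B, along any sequence of separating equilibria with $\Delta\to0$, every strategy $\xi_i$ converges uniformly to $a^*$, and every player's loss converges to $V^*$. The share $\varepsilon>0$ may vary arbitrarily along the sequence.*

Neither symmetry nor continuity of the strategies is assumed.

*Proof.* Put $X(r)=Nx+\sum_j\xi_j(r)$. We first show that, for $r>y$,
$$I_i(y,r,\xi_i(r))-I_i(y,y,\xi_i(y))\ge(1-C\Delta)B_i(y)\,(X(r)-X(y)).\tag{7}$$
Let $Q_t$ act on functions of $(y,r)$ by shifting both arguments together. Put $W_N=0$ and
$$W_k(y,r)=G(y,a)+Q_{\Delta(x+a)}W_{k+1}(y,r),\qquad a=\xi_{i+k}(r).$$
Then $|W_k|\le Cp(y)$ and $W_0(y,r)=I_i(y,r,\xi_i(r))$. The derivative of the right side with respect to $a$ is $B_i(y)+O(\Delta p)\ge(1-C\Delta)B_i(y)$. For $t>0$, the differences $D_k(y,r)=W_k(y,r+t)-W_k(y,r)$ therefore satisfy
$$D_k\ge(1-C\Delta)B_i(y)\,(\xi_{i+k}(r+t)-\xi_{i+k}(r))+Q_{\Delta(x+a)}D_{k+1}.$$
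By backward induction, $D_k\ge0$. Hence the last term is at least $(1-C\Delta)D_{k+1}$, and (7) follows.

By (5), (7) and the convexity of $F$,
$$F_a(\xi_i(r),y)\,(\xi_i(r)-\xi_i(y))\ge(1-C\Delta)B_i(y)\,(X(r)-X(y)).$$
The right side is positive because the strategies are strictly increasing. Divide by $F_a$ and sum over $i$. For all $r>y$, we obtain
$$F_a(\xi_i(r),y)>0,\qquad (1-C\Delta)\sum_i\frac{B_i(y)}{F_a(\xi_i(r),y)}\le1.\tag{8}$$
This is one half of Samuelson's condition for a public good.

Next, by Helly's theorem, pass to a subsequence along which each $\xi_i$ converges pointwise to some $\bar a_i$. Put $\bar X=Nx+\sum_j\bar a_j$. By (5) and (6), $B_i$ converges pointwise to
$$\rho_i(y)=\frac{F(\bar a_i(y),y)}{\bar X(y)}=\min_r\frac{F(\bar a_i(r),y)}{\bar X(r)}\asymp p(y).$$
Being concave in $e^y$, the function $\rho_i$ is locally Lipschitz. By the envelope theorem, $\rho_i'=e^yL_h(\bar a_i)/\bar X$ almost everywhere. Pass to the limit in (8), and then let $y\uparrow r$. At every belief we obtain
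$$F_a(\bar a_i,y)\ge\rho_i>0,\qquad \sum_i\frac{\rho_i}{F_a(\bar a_i,y)}\le1.\tag{9}$$

Suppose that $\rho_i>\rho_j$ at some $y$. By (9), both actions lie on the increasing branch of $F$, so $\bar a_i>\bar a_j$. As $L_h$ is decreasing, $\rho_i'<\rho_j'$ at almost every such point. Thus $(\rho_i-\rho_j)^+$ is non-increasing. It tends to zero at $-\infty$, so it vanishes. All players therefore have the same $\rho$ and the same $\bar a$.

Now (9) reads $F_a(\bar a,y)\ge F(\bar a,y)/(x+\bar a)$. By (2), $\bar a\ge a^*$. By (3), $\rho'\le\lambda'$ almost everywhere. Both functions vanish at $-\infty$, so $\rho\le\lambda$. The definition of $\lambda$ then gives $\bar a=a^*$ and $\rho=\lambda$.

The limit does not depend on the subsequence. Convergence of the strategies is uniform, because they are monotone and $a^*$ increases continuously from $0$ to $1$. Finally, $\Gamma B_i\to\Gamma\lambda$ by dominated convergence. ∎

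## 9. Existence of Equilibrium

**Theorem 10.** *Consider regime B, or regime H with*
$$(2N-1)\,b<N(1+x).\tag{10}$$
*For all $\Delta\le c$, there is a symmetric separating equilibrium $\xi$ with full range such that*
$$|\xi(y;z)-a^*(y)|\le C\Delta\pi(y).$$
*At every prior $y$, each player's loss is at most $(1+C\Delta)V^*(y)$.*

In other words, by Proposition 5, the players do almost as well as a fully informed planner, although private evidence is transmitted only through actions. Condition (10) holds if $b\le\frac12$ or $x\ge1$.

We look for a strategy of the form
$$\xi(y;z)=\alpha(y)+\Delta\big(\eta(y;z)-\eta(y;\alpha(y)\mathbf 1)\big),\tag{11}$$
where $\mathbf 1=(1,\dots,1)$. Thus $\alpha(y)$ is the action that reproduces itself in the absence of news. We obtain $(\alpha,B,\eta,w)$ as a fixed point. Lemma 11 expands the mover's objective, Lemma 12 constructs $\alpha$ and $B$, and Lemma 13 constructs $\eta$ and $w$. When $d=0$, we have $\eta=w=0$ and Lemma 13 is not needed.

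Let $\Omega_j$ be the open set of complex numbers within $j\delta$ of $[0,1]$. Fix $\delta$ so that $s$ has a bounded holomorphic extension to $\Omega_4$. Write $\operatorname{osc}_jf$ for the supremum of $|f(z)-f(z')|$ over $z,z'\in\Omega_4^d$ that differ only in coordinate $j$.

Let $\mathcal D$ be the set of quadruples $(\tilde\alpha,\tilde B,\tilde\eta,\tilde w)$ with the following properties. All four functions are locally Lipschitz in $y$, and the first two are real. The last two are holomorphic in $z\in\Omega_4^d$, real for real $z$, and zero at $z=0$. Finally,
$$|\tilde\alpha-a^*|\le\sqrt\Delta\,\pi,\qquad|\tilde\alpha'|\le\Lambda_0\pi,\qquad|\tilde B-\lambda|,\ |\tilde B'-\lambda'|\le\sqrt\Delta\,p,$$
$$\operatorname{osc}_j\tilde\eta,\ \operatorname{osc}_j\tilde\eta_y\le\Lambda_j\pi\quad(1\le j\le d),\qquad|\tilde w|,\ |\tilde w_y|\le\Lambda_{d+1}p.$$
Derivatives in beliefs, and differential equations, are understood almost everywhere.

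The constants $\Lambda_0,\dots,\Lambda_{d+1}$ will be chosen in that order. We write $K$ for constants that may depend on them, and take $\Delta$ small relative to every $K$. For large $\Lambda_0$, the set $\mathcal D$ contains $(a^*,\lambda,0,0)$. It is convex, and compact under locally uniform convergence.

Fix an element of $\mathcal D$, and put $\xi_m(r;z)=m+\Delta(\tilde\eta(r;z)-\tilde\eta(r;m\mathbf 1))$. Let $\tilde I(y,r,a,m;z)$ be the expression (4), computed from $\tilde B$ and $\tilde w$, when the $k$th successor plays

* $\xi_m(r;z^k)$ if no draw has yet entered $U_k$;
* $\xi_{\tilde\alpha(r+U_k)}(r+U_k;z^k)$ otherwise.

The variable $m$ thus stands for $\alpha(r)$ on the event that there is no news. Define $R$ by
$$\Delta R=\tilde B(y)\,(Nx+a+(N-1)m)-\tilde I.$$
Say that $f(y,r,a,m;z)$ has *size* $K$ if it is holomorphic in $(a,m,z)\in\Omega_2^2\times\Omega_4^d$ and
$$|f|,\ |f_y|\le Kp(y),\qquad|f_r|,\ |f_{ry}|\le Kp(y)\pi(r).$$
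By Cauchy's estimates, its derivatives in $a$ and $m$ obey similar bounds on $\Omega_1$. Then:

**Lemma 11.** *We have $R=R^0+\Delta R^1$, where $R^0$ and $R^1$ have size $K$, and*
$$\begin{aligned}R^0={}&q_1\tilde B(y)+q_2P\tilde B(y)-q_3\int\tilde B(y+u)\tilde\alpha(r+u)\varphi(u)\,du\\&-\tilde B(y)\sum_{k=1}^{N-1}\big(\tilde\eta(r;\hat z^k)-\tilde\eta(r;m\mathbf 1)\big)+\tilde w(y;m\mathbf 1).\end{aligned}\tag{12}$$
*The $q_j$ are polynomials in $(a,m,z)$ that depend only on $N$, $d$ and $x$, and $q_3\ge x$ for arguments in $[0,1]$. The vector $\hat z^k$ consists of the last $d$ entries of $(z,a,m,\dots,m)$, with $k-1$ copies of $m$.*

*Proof.* Write $\tilde I$ as a series over the numbers of draws in each period. Each term is a Gaussian integral, over the log-likelihood ratios $u_1,\dots,u_j$ of the draws, of a product of Poisson weights and a value of $G$ or $\Delta\tilde w$. Hold the quadruple fixed and allow $\Delta$ to be complex, with $|\Delta|\le1/K$. All new actions then lie in $\Omega_3$, where Cauchy's estimates control the derivatives of $\tilde\eta$ and $\tilde w$ with respect to them.

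The report enters only through the actions, whose $r$-derivatives are at most $K\pi(r)e^{\sum|u_i|}$. The belief enters only through $G$ and $\tilde w$. These, their $y$-derivatives, and the derivatives of both in the new actions are at most $Kp(y)e^{\sum|u_i|}$. Since $\int e^{2|u|}\varphi<\infty$, the terms with $j$ draws have total size at most $K(C|\Delta|)^j$. They are differentiable in $r$ outside a single null set, namely that on which $\tilde\eta(r;\cdot)$ is not.

Thus $\tilde I$ is holomorphic in $\Delta$ and has size $K$. At $\Delta=0$ it equals $\tilde B(y)(Nx+a+(N-1)m)$. Cauchy's estimates in $\Delta$ give the expansion, with $R^0=-\partial\tilde I/\partial\Delta$ at $\Delta=0$.

In this derivative, the operators $Q_{\Delta t}$ and the probabilities of no draw contribute to $q_1$ and $q_2$. A single draw before the $k$th successor moves has probability $\Delta\tau_k+O(\Delta^2)$, where $\tau_k$ is a polynomial with $\tau_k\ge kx$. It contributes
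$$-\tau_k\int(x+\tilde\alpha(r+u))\tilde B(y+u)\varphi(u)\,du,$$
so that $q_3=\sum_{k=1}^{N-1}\tau_k$. The actions taken without news, and the term in $\tilde w$, give the second line of (12). ∎

For a function $B$ to be determined, put
$$H(y,r,a,m;z)=F(a,y)-B(y)\,(Nx+a+(N-1)m)+\Delta R.$$
Put also $\gamma(y,m)=\frac{d}{dm}\tilde\eta(y;m\mathbf 1)$. At the point $(y,y,\alpha,\alpha;\alpha\mathbf 1)$, where $\alpha=\alpha(y)$, we require
$$H=\Delta\tilde w(y;\alpha\mathbf 1),\qquad\big((1-\Delta\gamma)H_a+H_m\big)\alpha'+H_r=0.\tag{13}$$
These are the equality and the first-order condition in (5), in the state $z=\alpha\mathbf 1$.

**Lemma 12.** *The equations (13) have a solution with*
$$\alpha'\asymp\pi,\qquad|\alpha-a^*|\le K\Delta\pi,\qquad|B-\lambda|+|B'-\lambda'|\le K\Delta p.$$

*Proof.* The first equation says that
$$B=\frac{F(\alpha,y)+\Delta(R-\tilde w)}{N(x+\alpha)}.\tag{14}$$
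Substitute this into the second, and multiply by $(x+\alpha)/(A(1+e^y))$. By (2), the result is
$$g(y,\alpha)\,\alpha'=\Delta S(y,\alpha),\tag{15}$$
where
$$g(y,m)=T(m)-p(y)+\Delta g^1(y,m),\qquad S(y,m)=-\frac{(x+m)\,R_r(y,y,m,m;m\mathbf 1)}{A(1+e^y)}.$$
Lemma 11 and the identity $(1+e^y)\pi=p$ give $|g^1|+|g^1_y|+|g^1_m|\le K\pi$ and $|S_m|\le K\pi^2$, for $m\in[0,1]$.

When $a=m$ and $z=m\mathbf 1$, the terms in $\tilde\eta$ vanish from (12). Hence
$$-R^0_r=q_3\int\tilde B(y+u)\tilde\alpha'(y+u)\varphi(u)\,du.$$
Integration by parts shows that replacing $\tilde\alpha$ by $a^*$ changes this integral by at most $C\sqrt\Delta\,p\pi$. Therefore $S\asymp\pi^2$, with constants independent of the $\Lambda_j$.

Along a solution of (15), put $\theta=g/(\Delta\pi)$. While $\theta$ remains in a fixed compact subset of $(0,\infty)$,
$$\Delta\theta'=-1+\frac{T'(\alpha)S}{\pi^2\theta}+O(K\Delta).$$
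Choose $c_1$ small and $c_2$ large, independently of the $\Lambda_j$. Then the strip
$$c_1\Delta\pi(y)\le g(y,m)\le c_2\Delta\pi(y)$$
is invariant as $y$ increases. Since $g_m\asymp1$, its sections are non-empty intervals within $K\Delta\pi$ of $a^*$. In the strip, $\alpha'=\Delta S/g\asymp\pi$.

Start solutions in the strip at $y=-n$ and let $n\to\infty$. By the Arzelà–Ascoli theorem, we obtain a solution on the whole line. It is the only one that stays in the strip. Indeed $\partial_m(\Delta S/g)\le K-c/\Delta<-1$ there, so two distinct solutions would separate without bound as $y\to-\infty$.

Finally, (2) shows that the derivative of $F(m,y)/(x+m)$ in $m$ is $O(K\Delta p)$ between $a^*$ and $\alpha$. Its derivative in $y$ varies by at most $Ce^y|\alpha-a^*|\le K\Delta p$ over that interval. The bounds on $B$ now follow from (14). ∎

We fix $\Lambda_0$ so that $\alpha'\le\Lambda_0\pi$. For general $z$, write the mover's action as $\alpha(y)+v(y;z)$. The first-order condition $H_a(\alpha'+v_y)+H_m\alpha'+H_r=0$ becomes
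$$v_y=\Phi(y,v;z):=-\frac{(H_a+H_m)\alpha'+H_r}{H_a},\tag{16}$$
where the derivatives of $H$ are evaluated at $(y,y,\alpha+v,\alpha;z)$.

**Lemma 13.** *Suppose that (10) holds. For each $z\in\Omega_4^d$, equation (16) has a unique solution with $|v|\le\sqrt\Delta\,\pi$. It satisfies $|v|+|v_y|\le K\Delta\pi$. Put $\mathcal H(y;z)=H(y,y,\alpha+v(y;z),\alpha;z)$ and*
$$\eta=\frac{v(y;z)-v(y;0)}\Delta,\qquad w=\frac{\mathcal H(y;z)-\mathcal H(y;0)}\Delta.$$
*Then $\Lambda_1,\dots,\Lambda_{d+1}$ can be chosen so that $(\alpha,B,\eta,w)\in\mathcal D$.*

*Proof.* Put
$$\kappa(y)=\frac{F_{aa}(a^*,y)\,\alpha'}{(N-1)\lambda}\asymp1.$$
For $|v|\le\sqrt\Delta\,\pi$, equation (3) and Lemmas 11 and 12 give
$$H_a=(N-1)\lambda+O(K\sqrt\Delta\,p),\qquad H_a+H_m=O(K\Delta p+(1+e^y)|v|).$$
It follows that
$$|\Phi(y,0;z)|\le K\Delta\pi,\qquad|\Phi_v+\kappa|\le K\sqrt\Delta.\tag{17}$$

We claim that, for $t\le y$,
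$$e^{-\int_t^y\kappa}\,\pi(t)\le Ce^{-c(y-t)}\pi(y).\tag{18}$$
As $y\to\infty$, we have $a^{*\prime}/(1-a^*)\to1$ and
$$\frac{F_{aa}(a^*,y)\,a^{*\prime}}{(N-1)\lambda}=\frac{NAp}{(N-1)F(a^*,y)}\longrightarrow\frac{N(1+x-b)}{(N-1)b}.$$
This limit exceeds one by (10). So there are constants $Y$ and $\kappa_1>1$ such that $\kappa\ge\kappa_1\alpha'/(1-\alpha)$ on $[Y,\infty)$. Since $1-\alpha\asymp\pi\asymp e^{-y}$ there, (18) holds on that half-line. On $(-\infty,Y]$ it holds because $\kappa\ge c$ and $\pi(t)\le C\pi(y)$. Multiplying the two estimates covers the case $t<Y<y$.

Among functions with $|v|\le\sqrt\Delta\,\pi$, equation (16) is equivalent to
$$v(y)=\int_{-\infty}^ye^{-\int_t^y\kappa}\,\big(\Phi(t,v(t);z)+\kappa(t)v(t)\big)\,dt.$$
By (17) and (18), the right side maps this ball into itself, and is a contraction with modulus $K\sqrt\Delta$ in the norm $\sup|v|/\pi$. This gives existence, uniqueness and the bounds on $v$. The solution is holomorphic in $z$, and real for real $z$.

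Next, the entry $z_j$ can appear in $\hat z^k$ only in position $j-k$, which precedes position $j$. Put $M_j=1+\Lambda_0+\dots+\Lambda_{j-1}$. Then (12) and Cauchy's estimates give
$$\operatorname{osc}_jR_a+\operatorname{osc}_jR_m\le CM_jp,\qquad\operatorname{osc}_jR_r\le CM_jp\pi.$$
Hence $\operatorname{osc}_j\Phi\le C\Delta M_j\pi$ for fixed $v$. The contraction and (16) give the same bound for $\operatorname{osc}_jv$ and $\operatorname{osc}_jv_y$. We may therefore take $\Lambda_j=CM_j$, successively for $j=1,\dots,d$.

Finally, $w$ is the sum of
$$\eta\int_0^1\big(F_a(\alpha+v(y;0)+t\Delta\eta,\,y)-B\big)\,dt$$
and the difference of two values of $R$ with the same $m$. The first expression and its derivative in $y$ are at most $CM_{d+1}p$. In the second, the term $\tilde w(y;m\mathbf 1)$ of (12) cancels. What remains, together with its derivative in $y$, is at most $(CM_{d+1}+K\Delta)p$. So we may take $\Lambda_{d+1}=CM_{d+1}$. ∎

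*Proof of Theorem 10.* The constructions in Lemmas 12 and 13 define a map from $\mathcal D$ to itself. When $d=0$ we put $v=0$, which solves (16) by (13).

We first check that this map is continuous. Suppose that a sequence of quadruples converges. By dominated convergence and Cauchy's estimates, $R$, $R_a$, $R_m$ and $\gamma$ converge locally uniformly. Along a subsequence, so do $\alpha$, $B$ and $v$, and then $\alpha'$ converges weakly.

The function $R_r$, evaluated along the solutions, also converges weakly. To see this, note that $R_r$ is locally Lipschitz in its arguments other than $r$, uniformly along the sequence. On a short interval these arguments may therefore be frozen, and the integral of $R_r$ is then a difference of two values of $R$.

When solved for $\alpha'$ and $v_y$, equations (15) and (16) are affine in the weakly convergent terms, with locally uniformly convergent coefficients. So the limits solve the limiting equations, in the limiting strip and in the ball. Continuity follows from uniqueness. The Schauder–Tychonoff theorem now gives a fixed point $(\alpha,B,\eta,w)$.

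Secondly, we check that the two constructions agree. Put $\bar v(y)=v(y;\alpha(y)\mathbf 1)$. At the fixed point,
$$\bar v'=\Phi(y,\bar v;\alpha\mathbf 1)+\Delta\gamma\alpha'.$$
The second equation of (13) says that $\Phi(y,0;\alpha\mathbf 1)=-\Delta\gamma\alpha'$. By (17), $\bar v\bar v'\le-c\bar v^2$. Since $\bar v$ is bounded on the whole line, $\bar v=0$.

It follows that the strategy (11) equals $\alpha+v$. It also follows, from the first equation of (13), that $\mathcal H(y;\alpha\mathbf 1)=\Delta w(y;\alpha\mathbf 1)$. Hence $\mathcal H(y;0)=0$, and $\mathcal H=\Delta w$ for all $z$.

For real $z$ in $[0,1]^d$, we have $|\xi-a^*|\le K\Delta\pi$ and $\xi_y=\alpha'+O(K\Delta\pi)\asymp\pi$. So $\xi$ is separating and has full range. The left side of (5) is
$$J(y,r)=H(y,r,\xi(r;z),\alpha(r);z),$$
and we have just shown that $J(y,y)=\Delta w(y;z)$.

Thirdly, we show that $r=y$ minimizes $J(y,\cdot)$ globally. Since $\alpha'/\xi_y=1+O(K\Delta)$, Lemmas 11 and 12 give
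$$\frac{J_r(y,r)}{\xi_y(r;z)}=F_a(\xi(r;z),y)-N\lambda(y)+\Delta Z(y,r),\qquad|Z|+|Z_y|\le Kp(y).$$
By (16), this vanishes at $y=r$ for almost every $r$. It therefore equals
$$(e^y-e^r)\,L_h'(\xi(r;z))-N\big(\lambda(y)-\lambda(r)\big)+\Delta\big(Z(y,r)-Z(r,r)\big).\tag{19}$$
Put $\chi=|e^y-e^r|/(1+e^r)$. Since $L_h'(\xi(r;z))\le-c/(1+e^r)$, the first term of (19) has the sign of $r-y$ and absolute value at least $c\chi$. The second term has weakly the same sign, because $\lambda$ is increasing. As for the third, if $y>r$ then
$$|Z(y,r)-Z(r,r)|\le K\int_r^yp=K\log(1+\chi)\le K\chi,$$
while if $y<r$ then
$$|Z(y,r)-Z(r,r)|\le Kp(r)\min\{1,r-y\}\le K\chi.$$
For small $\Delta$, then, $J_r$ has the sign of $r-y$. This proves (5), and Proposition 6 shows that $\xi$ is an equilibrium.

Finally, by (1) and Lemma 12, the loss $Q_{\Delta\Sigma z}\Gamma B+\Delta^2w$ differs from $V^*$ by at most $K\Delta\,\Gamma p\le K\Delta V^*$. The $\Lambda_j$ depend only on $N$, $x$, $s$ and $\sigma$, and hence so does every $K$. ∎

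## 10. Conclusion

In the game studied here, the prediction of Markov equilibrium changes abruptly when information ceases to be exactly public. A public background signal leaves free riding intact. A slightly private one makes the team solution the only limit of separating equilibria. Under condition (10), the same force supports an exact and asymptotically efficient equilibrium when pay-offs are hidden.

Theorem 9 concerns regime B only, and says nothing about pooling or history-dependent equilibria. Strictly diminishing returns are needed in our arguments, because they make the team's action reveal its belief. We have not treated exactly linear pay-offs, Brownian signals, simultaneous moves or discounting.
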